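# Approximating the Best Hyperbolic Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The best Euclidean embedding of a finite metric can be found by semidefinite programming. For hyperbolic space, known guarantees cover special inputs, such as trees and exactly hyperbolic distances. We give a guarantee for every input. If an $n$-point metric embeds with distortion $D$ into a hyperbolic space of any dimension and curvature, then in polynomial time we find a hyperbolic embedding with distortion $D^{O(1)}$ in $O(\log n)$ dimensions. The distortion bound depends neither on $n$ nor on the range of the distances. For unweighted graphs it improves to $O(D\sqrt{\log 2D})$. The main step is a structural theorem: a combinatorial condition on one coordinate guarantees that all the other coordinates can be filled in by a semidefinite program. We also determine how much distortion hyperbolic space can save over Euclidean space when the dimension is unrestricted. The largest possible factor is $\Theta(\sqrt{\log\log n})$.

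## 1 Introduction

Hyperbolic embeddings are widely used to represent hierarchies and networks [27]. De Sa, Gu, Ré and Sala [13] analyzed two cases in which good embeddings can provably be found. For trees, they extended a construction of Sarkar [29]. For distances that come exactly from hyperbolic points, their h-MDS algorithm recovers the points by an eigendecomposition.

Most data fall into neither case. The perturbation bound for h-MDS grows exponentially with the diameter, and gradient methods face a nonconvex objective. When one of these methods returns a poor embedding, we cannot tell whether the method or the geometry is at fault. Euclidean space has no such ambiguity, because Linial, London and Rabinovich [21] showed that its optimal distortion is the value of a semidefinite program (SDP). We ask the corresponding question: *if a good hyperbolic embedding exists, can we find one?*

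We show that the answer is yes. Let $D^*$ be the optimal distortion of the input over all dimensions and curvatures. In polynomial time we find an embedding with distortion $(D^*)^{O(1)}$ in $O(\log n)$ dimensions (Theorem 4.3). For unweighted graphs the distortion is $O(D^*\sqrt{\log 2D^*})$ (Theorem 4.4). To our knowledge these are the first bounds that depend on $D^*$ alone. The best bound we can derive from earlier work is $O(D^*\sqrt{\log n})$.

Our approach has two phases. In the half-space model, a point has a depth and a horizontal position, and the problem becomes convex once the depths are fixed. The first phase chooses the depths. We cannot hope to recover those of an optimal embedding, so we compute depths with a combinatorial property that we call *steepness*. The second phase solves an SDP for the horizontal positions. Our main technical result (Theorem 4.2) says that *every* steep function, suitably scaled, makes this SDP feasible.

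The same tools bound what hyperbolic geometry can offer. Any $n$ points in a hyperbolic space of any dimension embed into Euclidean space with distortion $O(\sqrt{\log\log n})$ (Theorem 5.1). Binary trees, the usual motivating example, therefore already show the largest possible gap between the two geometries.

Proofs are in the appendices. Appendix B discusses earlier work and the ideas we borrow from it.

## 2 Background

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The letters $c,C$ denote positive absolute constants. Logarithms are natural.

**Hyperbolic spaces.** Let $\mathbb H$ denote hyperbolic space of curvature $-1$ and unspecified finite dimension, in the half-space model. We write a map $g:X\to\mathbb H$ as $g(x)=(q_x,h_x)$. Here $q_x$ is a Euclidean vector, $h_x=e^{-a_x}$ is the *height*, and $a_x$ is the *depth*. Since $X$ is always finite, we may let $q$ take values in a Hilbert space. Put
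$$T_{xy}=\|q_x-q_y\|/\sqrt{h_xh_y}.$$
The distance $d_g=d_H(g(x),g(y))$ satisfies
$$4\sinh^2\frac{d_g}2=\frac{\|q_x-q_y\|^2+(h_x-h_y)^2}{h_xh_y}=T_{xy}^2+4\sinh^2\frac{a_x-a_y}2.\tag{1}$$
Since $\sinh$ is superadditive and $\log(1+T)\le2\operatorname{asinh}(T/2)\le2\log(1+T)$, it follows that
$$\max\{|a_x-a_y|,\ \log(1+T_{xy})\}\ \le\ d_g\ \le\ |a_x-a_y|+2\log(1+T_{xy}).\tag{2}$$

**Geodesics.** We write $[x,y]$ for the geodesic from $x$ to $y$. The Gromov product is $(x|y)_o=\frac12(d_H(o,x)+d_H(o,y)-d_H(x,y))$. We use the following standard facts, proved in Appendix C.

**Lemma 2.1.** *Let $m\in[x,y]$ and $o\in\mathbb H$.*

*(a) Every sequence $x=u_0,\dots,u_k=y$ satisfies $\sum_i e^{-(u_{i-1}|u_i)_m}\ge\frac12$. In particular, if its steps have length at most $s$, then some $u_i$ is within $s/2+\log 2k$ of $m$.*

*(b) We have $d_H(o,m)\le\max\{d_H(o,x)-d_H(x,m),\ d_H(o,y)-d_H(y,m)\}+3$. In particular, if $d_H(x,m)=(o|y)_x$, then $d_H(o,m)\le(x|y)_o+3$.*

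*(c) The point $m$ is within $5$ of $[o,x]\cup[o,y]$.*

**Embeddings and fidelity.** The input is an $n$-point metric $(X,d)$ with rational distances. Its smallest nonzero distance is $d_{\min}$, and its *spread* is $\Delta=\operatorname{diam}(X)/d_{\min}$. The *distortion* of $g$ is
$$\max_{x\ne y}(d_g/d)\Big/\min_{x\ne y}(d_g/d),$$
which is the worst-case distortion of [13]. Let $D^*$ be its infimum over all maps into $\mathbb H$. Distortion ignores a global scale factor, so $D^*$ accounts for every negative curvature.

Let $D_E^*$ be the Euclidean optimum. Placing a tiny copy of a Euclidean configuration at height $1$ shows that $D^*\le D_E^*$. Bourgain's theorem [9] gives $D_E^*\lesssim\log n$.

**Scale.** For an integer $D\ge2$, call $(X,d)$ *$D$-normalized* if there is a map $f:X\to\mathbb H$ whose distances $\delta=d_f$ satisfy
$$d\le\delta\le Dd.$$
Our algorithms never see $f$. In proofs we identify $x$ with $f(x)$ and write $\delta$ for the distance in the ambient space.

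**Lemma 2.2.** *(a) For finite $X\subset\mathbb H$ and $0<t\le1$, there is a map $g:X\to\mathbb H$ with $d_g\asymp1+t\delta$ on distinct points.*

*(b) For every $(X,d)$ there are powers of two $D\lesssim D^*$ and $\tau$, with $1/(D\operatorname{diam}X)\lesssim\tau\le1/d_{\min}$, such that $(X,\tau d)$ is $D$-normalized.*

There are polynomially many candidates for $(\tau,D)$, so we can try them all. After scaling, the diameter is at most $\Delta$, and the edges of an unweighted graph have length at most $1$.

## 3 Combinatorial Constructions

This section constructs the depths. The model to imitate is the distance from a root in $\mathbb H$. By Lemma 2.1, a sequence with few and small steps must follow the geodesic between its endpoints, and that geodesic bends toward the root. We turn this into a condition that mentions only $d$.

### 3.1 Steep Functions

An *$r$-chain* is a sequence in $X$ with at most $r$ steps, each of $d$-length at most $r$.

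**Definition 3.1.** Let $K$ be a positive integer. A function $b:X\to\mathbb R$ is *$K$-steep* if it is $1$-Lipschitz and has the following property. For all $x\ne y$, with $r=d(x,y)/K$, every $r$-chain from $x$ to $y$ contains a point $u$ with
$$b(u)<\max\{b(x),b(y)\}-r.$$

A violating chain can be found by breadth-first search in the set $\{b\ge\max\{b(x),b(y)\}-r\}$. The difficulty is to decide which of its points to lower.

Let $S$ be an $r$-chain from $x$ to $y$. Call $z\in S$ a *bottleneck* if every sequence in $S$ from $x$ to $y$ with steps of length at most $3Dr$ contains a point within $3D^2r$ of $z$. All distances here are measured in $d$, so one graph search tests this condition.

> **Algorithm 1: Steep function**
>
> **Input:** a $D$-normalized metric $(X,d)$.
> 1. Set $K\leftarrow30D^3$ and $b\leftarrow0$.
> 2. While some chain $S$, from $x$ to $y$, violates Definition 3.1:
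>    - find a bottleneck $z\in S$ with $\min\{d(z,x),d(z,y)\}\ge d(x,y)/3$;
>    - replace $b$ by the function $u\mapsto\min\{b(u),\ b(z)-1+d(z,u)\}$.
>
> **Output:** $b$.

### 3.2 Analyzing the Construction

**Proposition 3.2.** *Algorithm 1 returns a $30D^3$-steep function after at most $n\operatorname{diam}(X)$ rounds.*

The proof, in Appendix D, shows that a bottleneck lies near the geodesic $[x,y]$ of the unknown embedding. Lowering it therefore never pushes $b$ below a fixed shifted multiple of the true distance from a root.

### 3.3 Improving the Construction

Algorithm 1 is slow when the spread is exponential. We can avoid this by solving one range of scales at a time and splicing the solutions. The losses from different splices do not compound.

**Proposition 3.3.** *For a $D$-normalized metric, an $O(D^{36})$-steep function can be computed in time polynomial in $D$ and the input length.*

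For graphs, no iteration is needed.

**Proposition 3.4.** *Let $(X,d)$ be the metric of a connected graph whose edges have a common length at most $1$. If it is $D$-normalized, then $d(o,\cdot)$ is $O(D^2)$-steep for every vertex $o$.*

## 4 Hyperbolic Multidimensional Scaling

We now supply the horizontal coordinates, first for given depths and then as part of the complete algorithm.

### 4.1 Completing a Depth Function

With the depths fixed, (1) turns bounds on $d_g$ into linear constraints on the Gram matrix of the $q_x$. The coefficients can be doubly exponential in the input length. Appendix C removes this problem by a change of basis.

**Lemma 4.1.** *Let rational depths $a$ and rationals $0<\lambda_-\le\lambda_+$ be given. Suppose some map $g$ with depths $a$ satisfies $\lambda_-d\le d_g\le\lambda_+d$. Then in polynomial time we can find a map $g'$ with the same depths and $\lambda_-d\lesssim d_{g'}\lesssim\lambda_+d$. A random projection reduces its dimension to $O(\log n)$ and preserves these bounds with probability at least $1-1/n$.*

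**A word on precision.** Fixed-point coordinates need a number of bits proportional to the hyperbolic diameter [13], which can be exponential in the input length. We instead output each depth as a rational, and each horizontal coordinate as a sum of at most $n$ floating-point numbers. Distances can be evaluated from this representation in polynomial time.

Our structural theorem shows that the hypothesis of Lemma 4.1 holds.

**Theorem 4.2.** *Let $(X,d)$ be $D$-normalized, let $b$ be any $K$-steep function, and put $L=3DK$. There is a map $g:X\to\mathbb H$ with depths $b/(16L)$ such that*
$$d/L^2\ \lesssim\ d_g\ \lesssim\ Dd.$$

The proof, in Appendix E, has three steps. We first define a path metric $\sigma$ in which travel is exponentially cheaper at greater depth, and use steepness to bound $\sigma$ from below. We then use the unknown embedding to build Euclidean maps that respect $\sigma$ and separate distant points. This gives the theorem up to an additive constant. Finally we repair the short distances.

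### 4.2 General Metrics

> **Algorithm 2: Approximate h-MDS**
>
> **Input:** a metric $(X,d)$.
> 1. For each candidate $(\tau,D)$ from Lemma 2.2, working with the metric $\tau d$:
>    - compute a $K$-steep function $b$, and put $L=3DK$;
>    - apply Lemma 4.1 with $a=b/(16L)$, $\lambda_-=c/L^2$ and $\lambda_+=CD$;
>    - discard the candidate if a step fails or exceeds its time bound.
> 2. Keep the map of least distortion, and project it to $O(\log n)$ dimensions.

**Theorem 4.3.** *Given any finite metric, Algorithm 2 runs in polynomial time and, with probability at least $1-1/n$, returns an embedding into hyperbolic space of dimension $O(\log n)$ with distortion $O((D^*)^{75})$. If time polynomial in the input length and $\Delta$ is allowed, the distortion is $O((D^*)^9)$.*

*Proof.* For the correct candidate we have $D\lesssim D^*$. Theorem 4.2 and Lemma 4.1 then give distortion $O(DL^2)=O(D^3K^2)$. Take $K\asymp D^{36}$ from Proposition 3.3, or $K=30D^3$ from Proposition 3.2. ∎

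Only the final projection uses randomness. Before that step, a poor output proves that every hyperbolic embedding of the data is poor.

### 4.3 Graphs

**Theorem 4.4.** *Let $d$ be the metric of a connected unweighted graph, and let $o$ be any vertex. For some power of two $\eta$ with $n^{-O(1)}\le\eta\le1$, there is an embedding with depths $\eta\,d(o,\cdot)$ and distortion $O(D^*\sqrt{\log2D^*})$. Such an embedding, in dimension $O(\log n)$, can be found in randomized polynomial time.*

Thus, at the cost of a factor $O(\sqrt{\log 2D^*})$, the nonconvex part of the problem reduces to choosing one scalar.

## 5 Comparison with Euclidean Embeddings

**Theorem 5.1.** *Every set of $n\ge16$ points in a hyperbolic space of any dimension embeds into Euclidean space with distortion $O(\sqrt{\log\log n})$. Hence every $n$-point metric satisfies*
$$D^*\le D_E^*\lesssim D^*\sqrt{\log\log n}.$$

The bound is tight, since complete binary trees have $D^*=1$ [29] and $D_E^*\gtrsim\sqrt{\log\log n}$ [10]. It has three consequences.

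- The Euclidean SDP [21] approximates $D^*$ within a factor $O(\sqrt{\log\log n})$. This complements Theorem 4.3 when $D^*$ is large.
- The same bound holds for the products of hyperbolic, spherical and Euclidean spaces used in [16]. Embed each factor separately, using chordal distance on spheres.
- By the Johnson–Lindenstrauss lemma [17], $O(\log n)$ Euclidean dimensions suffice. A larger advantage in distortion can appear only against Euclidean embeddings of lower dimension.

## 6 Conclusion and Future Work

Whenever a metric has a hyperbolic embedding of bounded distortion, one can be found efficiently. Our exponents for general metrics are unlikely to be optimal, and we prove no hardness result. It remains open whether graphs admit a constant-factor approximation, and whether optimal distortion $1+\varepsilon$ can be matched by $1+O(\varepsilon)$. We have not evaluated the algorithms experimentally.

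## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $d$ | input metric |
| $\delta$ | distance in the unknown good embedding |
| $d_g$ | hyperbolic distance under the map $g$ |
| $D^*,\ D_E^*$ | optimal hyperbolic and Euclidean distortion |
| $q_x,\ h_x,\ a_x$ | horizontal position, height, depth |
| $T_{xy}$ | horizontal distance divided by $\sqrt{h_xh_y}$ |
| $b,\ K,\ L$ | steep function, its parameter, and $3DK$ |
| $\chi$ | the tent function $\chi(s)=\max\{0,1-\lvert s\rvert\}$ |

## B Related Work

**Hyperbolic embedding algorithms.** The closest work is [13]. Keller-Ressel and Nargang [19] minimize strain, an error in the matrix $\cosh d$. Tabaghi and Dokmanić [31] propose a semidefinite relaxation followed by a spectral factorization. Neither method bounds distortion in terms of the optimum. Verbeek and Suri [32] relate distortion to the quasi-cyclicity of a graph, and Putinar and Vishwakarma [28] study completions of partial hyperbolic distance matrices. Our final projection is the dimension reduction of Benjamini and Makarychev [5].

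**Euclidean distortion.** Hyperbolic space is isometric to a subset of $L_1$, by the Crofton formula. Chang, Naor and Ren [11] show that $n$-point subsets of $L_1$ have Euclidean distortion $O(\sqrt{\log n})$. Together with [21], this gives the earlier bound quoted in the introduction. In a fixed dimension, Theorem 5.1 follows from embeddings into finite products of trees [26], with a constant that depends on the dimension.

**Tree fitting.** For embeddings into trees with optimum $D$, Bădoiu, Indyk and Sidiropoulos [4] obtain distortion $(D\log n)^{O(\sqrt{\log\Delta})}$. Constant-factor approximations are known for unweighted graphs [4, 12]. The idea of first fixing the distances from a root appears in [1, 12].

**Techniques.** Algorithm 1 is a value iteration of the kind used for max-atom systems [6]. The metric $\sigma$ is a discrete version of the conformal deformation in [7]. Building a half-space embedding from an Assouad-type sum [3] follows Bonk and Schramm [8], whose theorem requires a geodesic space of bounded growth. Applying Hölder extension to a net comes from [18, 2]. Gaussian maps are used to truncate distances in [23], and Lemma 2.2(a) is a variant of the powers of hyperbolic kernels in [25].

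We use the following published results without proof, along with the ellipsoid method [15] and the Johnson–Lindenstrauss lemma [17].

- **Kirszbraun [20].** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- **Minty [24].** Let $N$ be a subset of any metric space $(X,\sigma)$. A Hilbert-valued map on $N$ with $\|\varphi(x)-\varphi(y)\|\le A\sqrt{\sigma(x,y)}$ extends to $X$ with the same bound.
- **Schoenberg [30].** For $0<t\le1$, Euclidean space with the metric $\|p-p'\|^t$ embeds isometrically into Hilbert space. There is also a map $\Gamma$ into the unit sphere of Hilbert space with $\langle\Gamma(p),\Gamma(p')\rangle=e^{-\|p-p'\|^2}$.
- **Gromov [14].** Any $n$ points of $\mathbb H$ map into a weighted tree so that $d_H-C\log n\le d_{\rm tree}\le d_H$. The constant is independent of the dimension, since it depends only on the constant in Lemma 2.1(c).
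- **Matoušek [22].** Any $n$ points of a weighted tree have Euclidean distortion $O(\sqrt{\log\log n})$.

## C Low-Level Formulation Details

**Proof of Lemma 2.1.** (a) If some $u_i$ equals $m$, then one term of the sum is $1$. Otherwise the angles that the steps subtend at $m$ add up to at least $\pi$. Consider a step $(u,v)$ of length $s$ that subtends an angle $\theta$, with endpoints at distances $s_1,s_2$ from $m$. The law of cosines reads
$$\cosh s=\cosh(s_1-s_2)\cos^2(\theta/2)+\cosh(s_1+s_2)\sin^2(\theta/2).$$
Hence $\sin^2(\theta/2)\le2e^{s-s_1-s_2}$, and so $\theta\le\pi\sin(\theta/2)\le\pi\sqrt2\,e^{-(u|v)_m}$. Summing gives the first claim. The second follows from $(u|v)_m\ge\min\{s_1,s_2\}-s/2$.

(b) Apply (a) to the sequence $x,o,y$. One of $(x|o)_m$ and $(y|o)_m$ is at most $\log4$, and $2\log4<3$. In the special case, both terms of the maximum equal $(x|y)_o$.

(c) Suppose $(x|o)_m\le\log4$. By (b), with $m$ as the base point, $[o,x]$ contains a point within $\log4+3<5$ of $m$. The other case is symmetric. ∎

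**Proof of Lemma 2.2.** (a) Let $p_x$ be the position vector of $x$ in the half-space, with height $h_x=e^{-a_x}$. By Schoenberg's theorem, choose $q_x$ with $\|q_x-q_y\|=\|p_x-p_y\|^t$. Take orthonormal vectors $e_x$, and put $g(x)=(q_x\oplus h_x^te_x,\ h_x^t)$. For $x\ne y$,
$$T_{xy}^2=(4\sinh^2(\delta/2))^t+2\cosh(t(a_x-a_y)).$$
This lies between $\max\{2,e^{t\delta}\}$ and $3e^{t\delta}$. The new depths differ by at most $t\delta$, so (2) gives the claim.

(b) Start from an embedding with distortion at most $2D^*$. If its smallest distance exceeds $1$, apply (a) with $t$ equal to the reciprocal of that distance. If its largest distance is below $1$, move one point to $(0,1)$ by an isometry. By (1), the hyperbolic distances are then comparable to the Euclidean ones. Dilate this Euclidean configuration to diameter $1$, and place it at height $1$ in one more dimension.

In every case we obtain an embedding with distortion $\lesssim D^*$, smallest distance $\lesssim1$ and largest distance $\gtrsim1$. Let $\tau$ be the largest power of two not exceeding $\min\{1/d_{\min},\ \min\delta/d\}$. Let $D\ge2$ be the least power of two with $\delta\le D\tau d$. These have the stated properties. ∎

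**Proof of Lemma 4.1.** Put $U_{xy}=\sqrt{h_xh_y}\,(e^{\lambda_+d(x,y)}-1)$. Put $V_{xy}=\sqrt{h_xh_y}\,(e^{\lambda_-d(x,y)/3}-1)$ if $|a_x-a_y|<\lambda_-d(x,y)/3$, and $V_{xy}=0$ otherwise. Round each $U$ up and each nonzero $V$ down to a power of two, within a factor $4$. The exponents have polynomially many bits.

By (2), the map $g$ satisfies $V_{xy}\le\|q_x-q_y\|\le U_{xy}$. Conversely, any $q$ with
$$V_{xy}\lesssim\|q_x-q_y\|\lesssim U_{xy}\tag{3}$$
gives the required $g'$. This follows from (2), because $\log(1+\gamma s)\asymp\log(1+s)$ whenever $\gamma\asymp1$.

Take a rooted minimum spanning tree for the weights $U$. Write $q_x=\sum_eU_ev_e$, where the sum is over the edges between the root and $x$. For a pair $x,y$, let $\mu$ be the largest weight on their tree path, so that $\mu\le U_{xy}$. Then
$$(q_x-q_y)/\mu=\sum_{e\text{ on the path}}\pm(U_e/\mu)\,v_e.$$
Let $z_{xy}$ be this sum without the terms that have $U_e/\mu<n^{-3}$. Impose the following constraints on the Gram matrix of the $v_e$:
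$$\|v_e\|\le2,\qquad\|z_{xy}\|\le\frac{3U_{xy}}\mu\ \text{ if }\frac{U_{xy}}\mu\le n,\qquad\|z_{xy}\|\ge\frac{V_{xy}}{4\mu}\ \text{ if }\frac{V_{xy}}\mu\ge\frac1n.$$

The vectors that come from $g$ have $\|v_e\|\le1$. For them the omitted terms total at most $n^{-2}$, and they show that $V_{xy}/\mu\le n$. So this SDP has $O(\log n)$-bit data and is feasible with inverse-polynomial slack. The ellipsoid method, followed by an approximate Cholesky factorization, finds rational vectors satisfying the constraints in polynomial time.

Now give each $v_e$ one extra private coordinate of size $1/n$. This makes $\|q_x-q_y\|/\mu\ge1/n$ for every pair, and increases that ratio by at most $1$. The ratio is also at most $3n$, and the omitted terms are $O(n^{-2})$. Hence (3) holds for all pairs, including those without a constraint.

The lower bound $1/n$ also lets us evaluate every distance to any relative precision in polynomial time. Finally, a Johnson–Lindenstrauss projection is linear, so we can apply it to the $v_e$. It preserves (3) with probability at least $1-1/n$. ∎

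## D Combinatorial Construction Proofs

An $r$-chain between distinct points has $k$ steps with $1\le k\le r$, so $\log2k\le r$. Its steps have $\delta$-length at most $Dr$, and $D\ge2$. Lemma 2.1(a) therefore shows:
$$\text{every point of }[x,y]\text{ is within }\delta\text{-distance }Dr\text{ of any }r\text{-chain from }x\text{ to }y.\tag{4}$$

**Proof of Proposition 3.2.** Let $S$ be an $r$-chain from $x$ to $y$, where $d(x,y)=Kr$. Mark points along $[x,y]$ at spacing at most $Dr$, and apply (4) to each. This gives a sequence $S'$ in $S$ from $x$ to $y$ whose $\delta$-steps are at most $3Dr$ and whose points are all within $Dr$ of $[x,y]$.

*A suitable bottleneck exists.* Let $z\in S'$ be within $Dr$ of $m\in[x,y]$. Take any sequence in $S$ from $x$ to $y$ with $d$-steps at most $3Dr$, and erase its loops. It now has at most $r$ steps, so it passes within $\frac32D^2r+r$ of $m$, and hence within $3D^2r$ of $z$. Thus every point of $S'$ is a bottleneck.

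Since $3Dr\le Kr/3$, the first $z\in S'$ with $d(x,z)\ge Kr/3$ has $d(x,z)\le2Kr/3$. It therefore also has $d(z,y)\ge Kr/3$.

*Every choice of bottleneck is safe.* Fix $o\in X$, and put
$$\beta=\delta(o,\cdot)/D-\operatorname{diam}X.$$
This function is $1$-Lipschitz for $d$ and takes values in $[-\operatorname{diam}X,0]$. We show that $b\ge\beta$ throughout the algorithm.

The chosen bottleneck $z$ is within $d$-distance $3D^2r$ of $S'$. It is therefore within $\delta$-distance $4D^3r$ of some $m\in[x,y]$. Both $\delta(m,x)$ and $\delta(m,y)$ are at least $Kr/3-4D^3r=6D^3r$. Lemma 2.1(b) gives
$$\delta(o,z)\le\max\{\delta(o,x),\delta(o,y)\}-2D^3r+3\le\max\{\delta(o,x),\delta(o,y)\}-2Dr.$$
Because $b\ge\beta$ and $S$ is a violating chain,
$$\beta(z)\le\max\{b(x),b(y)\}-2r\le b(z)-r\le b(z)-1.$$
So the update preserves $b\ge\beta$. It also keeps $b$ $1$-Lipschitz, and it lowers $\sum_ub(u)$ by at least $1$. The bound on the number of rounds follows. ∎

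In a graph with edge length at most $1$, we can *sample* a shortest path. This means selecting vertices along it, including its ends, so that all steps have length at most $2$ and all but the last have length at least $1$.

**Proof of Proposition 3.4.** Let $b=d(o,\cdot)$. Consider an $r$-chain from $x$ to $y$ with $d(x,y)=Kr$, and let $m$ be the midpoint of $[x,y]$.

Sample shortest paths from $x$ to $o$ and from $o$ to $y$. The resulting sequence has $\delta$-steps at most $2D$. Since $d\le\delta$, only $O(1+s)$ of its points are within $s$ of $m$. Let $v$ be its closest point to $m$, at distance $s_0$. Lemma 2.1(a) gives $1\lesssim e^D(1+s_0)e^{-s_0}$, so $s_0\lesssim D$.

By symmetry, assume that $v$ is on the path from $x$ to $o$. Then
$$b(v)=b(x)-d(x,v)\le b(x)-(Kr/2-s_0)/D.$$
By (4), the chain has a point $u$ within $Dr$ of $m$. Hence $b(u)\le b(x)-Kr/(2D)+O(Dr)$. This is less than $b(x)-r$ when $K=CD^2$ and $C$ is large. ∎

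## E Proofs of the Embedding Results

### E.1 Three Tools

**Lemma E.1.** *For each $R\ge1$ there is a $(4/R)$-Lipschitz map $\psi_R$ from $(\mathbb H,\delta)$ into the unit ball of Hilbert space such that $\|\psi_R(x)-\psi_R(y)\|\ge\frac14$ whenever $\delta(x,y)\ge8R$. In addition, $\|\psi_1(x)-\psi_1(y)\|\ge\min\{\delta,8\}/32$.*

*The map $\Psi_J=\bigoplus_{i=0}^J2^i\psi_{2^i}$ has norm at most $2^{J+1}$ and satisfies*
$$\min\{\delta,2^J\}/64\ \le\ \|\Psi_J(x)-\Psi_J(y)\|\ \le\ 4\sqrt{J+1}\,\delta.$$

*Proof.* The Gaussian map satisfies $\min\{\|p-p'\|,1\}\le\|\Gamma(p)-\Gamma(p')\|\le\sqrt2\|p-p'\|$. For a point with position vector $p$ and depth $a$, define
$$\psi_R(p)=\bigoplus_{j\in\mathbb Z}\chi(a/R-j)\ \Gamma\big(e^{(j-1)R}p/R\big).$$
This has norm at most $1$. Where the $j$th summand is nonzero, the height is between $e^{-(j+1)R}$ and $e^{-(j-1)R}$. Along a unit-speed path, each summand therefore moves at speed at most $(1+\sqrt2)/R$. At most two summands are nonzero at any point, which gives the Lipschitz bound.

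For the lower bound, pick $j$ whose coefficient at $x$ is at least $\frac12$. If its coefficient at $y$ is at most $\frac14$, the images are at least $\frac14$ apart. Otherwise both heights lie in the range above, and (1) shows that the $j$th summands differ by at least
$$\tfrac14\min\{1,\ 2\sinh(\delta/2)\,e^{-2R}/R\}.$$
This proves both lower bounds on $\psi_R$.

For the lower bound on $\Psi_J$, use the summand $i=0$ if $\delta\le8$. Otherwise use the largest $i\le J$ with $8\cdot2^i\le\delta$. The upper bounds follow by summing squares. ∎

**Lemma E.2 (smoothing).** *Let $X\subset\mathbb H$ be finite. Suppose $g:X\to\mathbb H$ satisfies $|a_x-a_y|\le\delta$ and $d_g\le\delta+O(1)$. Then some $g'$ with the same depths satisfies $d_{g'}=d_g+O(1)$ and $d_{g'}\lesssim\delta$.*

*Proof.* Let $p_x$ and $a_x^*$ be the position vector and depth of $x$ itself. For integers $i,j$, put
$$X_{ij}=\{x:\ |a_x-i|\le2,\ |a^*_x-j|\le2\}.$$
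Let $N_{ij}$ be a maximal subset of $X_{ij}$ with pairwise $\delta$-distances at least $1$. On $X_{ij}$ we have $\sinh(\delta/2)\asymp e^j\|p_x-p_y\|$. On $N_{ij}$, (1) therefore gives
$$\|q_x-q_y\|\lesssim e^{-i}e^{\delta/2}\lesssim e^{j-i}\|p_x-p_y\|\qquad(x\neq y).$$
Kirszbraun's theorem extends $q|_{N_{ij}}$ to a map $q^{ij}$ on $X_{ij}$ with $\|q^{ij}_x-q^{ij}_y\|\lesssim e^{-i}\sinh(\delta/2)$. Comparing with a point of $N_{ij}$ within distance $1$ of $x$ shows that $\|q^{ij}_x-q_x\|\lesssim e^{-i}$.

The weights $\omega_{ij}(x)=\chi(a_x-i)\chi(a^*_x-j)$ are $2$-Lipschitz and sum to $1$. At most four are nonzero at each point. Put $q'_x=\sum\omega_{ij}(x)q^{ij}_x$. Then $\|q'_x-q_x\|\lesssim h_x$, so each point moves a hyperbolic distance $O(1)$. This gives the first conclusion, and the second when $\delta\ge1$.

Now suppose $\delta(x,y)\le1$. Both points lie in $X_{ij}$ whenever $\omega_{ij}$ is nonzero at either of them, and
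$$q'_x-q'_y=\sum(\omega_{ij}(x)-\omega_{ij}(y))(q^{ij}_x-q_x)+\sum\omega_{ij}(y)(q^{ij}_x-q^{ij}_y).$$
The right side has norm $\lesssim h_x\delta$, so (2) gives $d_{g'}\lesssim\delta$. ∎

**Lemma E.3 (appending).** *Let $g=(q,h)$, and let $\psi$ map $X$ into the unit ball of Hilbert space. Then $g^+=(q\oplus h\psi,\ h)$ satisfies $d_{g^+}\asymp d_g+\|\psi(x)-\psi(y)\|$.*

*Proof.* Put $s=\|\psi(x)-\psi(y)\|\le2$, and assume $h_x\ge h_y$. Then
$$h_xs-(h_x-h_y)\le\|h_x\psi(x)-h_y\psi(y)\|\le h_ys+(h_x-h_y).$$
By (1), $\sinh(d_{g^+}/2)\asymp\sinh(d_g/2)+s$. The claim follows because $\operatorname{asinh}$ is increasing and concave on $[0,\infty)$, and $\operatorname{asinh}s\asymp s$ for $s\le 2$. ∎

### E.2 Proof of Theorem 4.2

Put $a=b/(16L)$, $h=e^{-a}$ and $\Lambda=4L^2$. Note that $L\ge6$ and that $b$ is $1$-Lipschitz for $\delta$.

**Step 1: a path metric.** Give each pair of distinct points the weight
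$$w(u,v)=e^{\delta(u,v)}(h_uh_v)^2=\exp\Big(\delta(u,v)-\frac{b(u)+b(v)}{8L}\Big).$$
Let $\sigma$ be the shortest-path metric for these weights. We claim that
$$\sigma(x,y)\ge\exp\big(\delta(x,y)/\Lambda-4\max\{a_x,a_y\}\big)\qquad\text{whenever }\delta(x,y)\ge L^2.\tag{5}$$
Adding a constant to $b$ scales both sides equally, so assume $\max\{b(x),b(y)\}=0$. Put $s=\delta(x,y)/L\ge L$.

We first find a point $m\in[x,y]$ such that every $u\in X$ with $\delta(u,m)\le s$ has $b(u)<-s$. Suppose there is none. Cut $[x,y]$ into $L$ pieces of length $s$. Within $s$ of the $i$th division point, for $0\le i\le L$, choose $u_i\in X$ with $b(u_i)\ge-s$. The points $u_0$ and $u_L$ show that $b(x),b(y)\ge-2s$.

The sequence $x,u_1,\dots,u_{L-1},y$ has $L$ steps, each of length at most $3s$. Also $r=d(x,y)/K\ge3s$. So it is an $r$-chain on which $b\ge-r$, which contradicts steepness. Hence $m$ exists.

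Now suppose that some path from $x$ to $y$ has total weight at most $e^{s/(4L)}$. Let $(u,v)$ be one of its steps. The Lipschitz bound gives $w(u,v)\ge e^{-b(u)/(4L)}$. Thus $b(u)\ge-s$, and so $\delta(u,m)>s$. It follows that
$$b(u)\le\delta(u,x)\le Ls+\delta(u,m)\le2L\,\delta(u,m).$$
The same holds for $v$. With $\Sigma=\delta(u,m)+\delta(v,m)>2s$, we obtain $w(u,v)\ge e^{\delta(u,v)-\Sigma/4}$. Therefore
$$e^{-(u|v)_m}=e^{\delta(u,v)/2-\Sigma/2}\le w(u,v)\,e^{-s/2}.$$
The sum over the path is at most $e^{s/(4L)-s/2}<\frac12$. This contradicts Lemma 2.1(a) and proves (5).

**Step 2: horizontal coordinates.** For integers $k\ge1$ and $t$, put
$$S=\{x:|4a_x-t|\le k\},\qquad\sigma_{kt}=e^{4k-t},\qquad R=768\Lambda k.$$
If $x,y\in S$ and $\delta(x,y)\ge R/64$, then (5) gives
$$\sigma(x,y)\ge e^{11k-t}\ge1024\,\sigma_{kt}.\tag{6}$$
Let $N$ be a maximal subset of $S$ with pairwise $\sigma$-distances at least $\sigma_{kt}$. On $N$ we have
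$$\|\psi_R(x)-\psi_R(y)\|\le\tfrac1{16}\sqrt{\sigma(x,y)/\sigma_{kt}}.$$
Indeed, if $\delta<R/64$, the left side is at most $\frac1{16}$. Otherwise the right side is at least $2$, by (6).

Extend $\psi_R|_N$ to $X$ by Minty's theorem, and then project onto the unit ball. Call the result $\varphi_{kt}$. It satisfies the same inequality on all of $X$.

Each $x\in S$ has some $x'\in N$ with $\sigma(x,x')<\sigma_{kt}$. Then $\|\varphi_{kt}(x)-\varphi_{kt}(x')\|\le\frac1{16}$, and $\delta(x,x')<R/64$ by (6). Lemma E.1 now gives
$$\|\varphi_{kt}(x)-\varphi_{kt}(y)\|\ge\tfrac18\qquad\text{for }x,y\in S\text{ with }\delta(x,y)\ge9R.\tag{7}$$

Fix $x_0\in X$ and define
$$q_x=\bigoplus_{k\ge1,\ t\in\mathbb Z}e^{-k/4}\,\sigma_{kt}^{1/4}\,\big(\varphi_{kt}(x)-\varphi_{kt}(x_0)\big).$$
Summing geometric series, we find
$$\|q_x-q_y\|^2\le\sum_ke^{-k/2}\sum_t4\sigma_{kt}^{1/2}\min\Big\{1,\frac{\sigma(x,y)}{\sigma_{kt}}\Big\}\lesssim\sigma(x,y)^{1/2}\le e^{\delta/2}h_xh_y.$$
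So $q$ is well defined, and $T_{xy}\lesssim e^{\delta/4}$.

For a lower bound, let $k=\lfloor\delta(x,y)/(7000\Lambda)\rfloor$. Suppose that $k\ge1$ and $|a_x-a_y|\le k/4$, and let $t$ be an integer nearest to $2(a_x+a_y)$. Then (7) applies and gives
$$\|q_x-q_y\|^2\gtrsim e^{3k/2-t/2}\asymp e^{3k/2}h_xh_y.$$
In every case, then, $\max\{|a_x-a_y|,\log(1+T_{xy})\}\ge k/4-O(1)$. By (2), the map $g_0=(q,h)$ satisfies
$$c\,\delta/L^2-C\le d_{g_0}\le\delta+C,\qquad T_{xy}\lesssim e^{\delta/4}.\tag{8}$$

**Step 3: short distances.** Apply Lemma E.2 to $g_0$, and then append $\psi_1$ by Lemma E.3. The resulting map $g$ has the same depths and satisfies
$$\delta/L^2\ \lesssim\ \max\{c\,\delta/L^2-C,\ \min\{\delta,1\}\}\ \lesssim\ d_g\ \lesssim\ \delta.$$
Since $d\le\delta\le Dd$, the theorem follows. ∎

### E.3 Proof of Theorem 4.4

Scale the graph by Lemma 2.2(b). Take $b=d(o,\cdot)$, so that $L\asymp D^3$ by Proposition 3.4. Put $\varepsilon=1/(16L)$, and let $g_0=(q,h)$ be the map in (8), with $h=e^{-\varepsilon b}$. Write
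$$(x|y)=\tfrac12\big(b(x)+b(y)-d(x,y)\big).$$

**From multiplicative to additive error.** On a shortest path from $x$ to $y$, consider the vertex at distance $s$ from $x$. It has $b\ge(x|y)+|s-s_0|$, where $s_0=b(x)-(x|y)$. Sample the path. By (8), consecutive samples have $T\lesssim e^{D/2}$. Summing along the path gives
$$\|q_x-q_y\|\le Be^{-\varepsilon(x|y)},\qquad B=Ce^D/\varepsilon.\tag{9}$$

Choose $W\asymp L^2\log B$, with a large enough constant, such that $\eta=\varepsilon/W$ is a power of two. Then $1/\eta=D^{O(1)}$. We claim that
$$e^{-W}\le\big(\|q_x-q_y\|+\max\{h_x,h_y\}\big)\,e^{\varepsilon(x|y)}\le e^W.\tag{10}$$
The upper bound follows from (9), since $b(x),b(y)\ge(x|y)$. If $\min\{b(x),b(y)\}\le(x|y)+W$, the height term gives the lower bound.

Otherwise, choose vertices $x',y'$ on shortest paths from $o$ to $x$ and to $y$, with
$$b(x')=b(y')=t\in[(x|y)+W-1,\ (x|y)+W].$$
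The triangle inequality gives $d(x',y')\ge2W-2$. The two vertices have equal depth, so (8), (2) and the choice of $W$ give $T_{x'y'}\ge3B$. By (9), both $\|q_x-q_{x'}\|$ and $\|q_y-q_{y'}\|$ are at most $Be^{-\varepsilon t}$. Hence $\|q_x-q_y\|\ge Be^{-\varepsilon t}$, which proves (10).

Using Schoenberg's theorem, raise all horizontal distances and all heights to the power $1/W$. The new map $g_1=(\tilde q,\tilde h)$ has depths $\eta b$. By (1) and (10),
$$2\cosh\frac{d_{g_1}}2=\sqrt{\frac{\|\tilde q_x-\tilde q_y\|^2+(\tilde h_x+\tilde h_y)^2}{\tilde h_x\tilde h_y}}\asymp\frac{e^{-\eta(x|y)}}{\sqrt{\tilde h_x\tilde h_y}}=e^{\eta d/2}.$$
Thus $d_{g_1}=\eta d+O(1)$.

**Short distances.** Lemma E.2 gives a map $g_2$ with $d_{g_2}=\eta d+O(1)$ and $d_{g_2}\lesssim Dd$. For this map,
$$T\le2\sinh(d_{g_2}/2)\lesssim Dd\,e^{\eta d/2}.$$
Multiply its horizontal coordinates by $\eta/D$ to obtain $g_3$. By (1), this lowers each distance by at most $2\log(D/\eta)$. Together with (2), we get
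$$\eta d-C\log D\le d_{g_3}\lesssim\eta d.$$

Choose $J$ with $2^J\asymp D\sqrt{\log D}/\eta$, so that $J\lesssim\log D$. By Lemma E.1, the map $\psi=\Psi_J/2^{J+1}$ takes values in the unit ball and satisfies
$$\min\Big\{\frac{\eta d}{D\sqrt{\log D}},\,1\Big\}\lesssim\|\psi(x)-\psi(y)\|\lesssim\eta d.$$
Append $\psi$ to $g_3$ by Lemma E.3. The result $g$ has depths $\eta b$ and satisfies
$$\frac{\eta d}{D\sqrt{\log D}}\lesssim d_g\lesssim\eta d.$$
The lower bound comes from $g_3$ when $\eta d\ge2C\log D$, and from $\psi$ otherwise.

In the original units, the coefficient of $d(o,\cdot)$ is the power of two $\eta\tau\ge n^{-O(1)}$. To find the embedding, try every such coefficient and every candidate $D$ in Lemma 4.1. ∎

### E.4 Proof of Theorem 5.1

The theorems of Gromov and Matoušek give a Euclidean map $F$ with
$$\delta-C\log n\le\|F(x)-F(y)\|\lesssim\sqrt{\log\log n}\ \delta.$$
Take the least $J$ with $2^J\ge2C\log n$. By Lemma E.1, the map $F\oplus\Psi_J$ has Lipschitz constant $O(\sqrt{\log\log n})$. If $\delta\ge2^J$, then $F$ separates the pair by at least $\delta/2$. Otherwise $\Psi_J$ separates it by at least $\delta/64$. ∎

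## F Proof of Proposition 3.3

Proposition 3.2, Theorem 4.2 and Lemma 4.1 together give a deterministic subroutine. It takes an $O(D)$-normalized metric $d'$ of polynomial diameter and, in polynomial time, finds $g$ with $d'/D^8\lesssim d_g\lesssim Dd'$.

**Embedding the clusters.** Let $M\asymp D^9$ be a sufficiently large integer, and put $\rho_j=(2M^2n^2)^j$. For $j\ge1$, a *$j$-cluster* is a component of the graph that joins points at distance at most $\rho_j$. Its diameter is at most $n\rho_j$. After polynomially many levels, $X$ is a single cluster.

We embed each $j$-cluster $Y$ into its own copy of $\mathbb H$, equipped with a rescaled metric $\delta_Y=\nu_Yd_H$, so that
$$\begin{aligned}&d\le\delta_Y\le Md,&&\nu_Y\le M&&(j=1),\\&d\le\delta_Y\le M(d+\rho_{j-1}),&&\nu_Y\le M\rho_{j-1}/n&&(j\ge2).\end{aligned}$$
For $j=1$, apply the subroutine to $d$. For $j\ge2$, apply it to the metric that equals $c(1+nd/\rho_{j-1})$ on distinct points of $Y$. That metric has polynomial diameter and is $O(D)$-normalized by Lemma 2.2(a). Lemma 2.1 holds for $\delta_Y$ with its additive terms multiplied by $\nu_Y$.

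**The induction.** Working down from the top level, we choose a root $o_Y\in Y$ for each $j$-cluster and put $\beta_Y=\delta_Y(o_Y,\cdot)$. We also define a function $b_j$ on the ambient space of each $j$-cluster, with three properties.

1. Below the top level, $|b_j-b_{j+1}|\lesssim M^3\rho_j$ on $X$.
2. The function $b_j$ is $(M+1)$-Lipschitz for $\delta_Y$, and it grows at rate at least $1/M$ along geodesics from $o_Y$.
3. If $j\ge2$, then $b_j-\beta_Y$ is constant on each $(j-1)$-cluster in $Y$.

At the top level, take any root and let $b_j=\beta_X$.

Now let $Y$ be a $j$-cluster inside the $(j+1)$-cluster $Z$, and write $\rho=\rho_j$. On $Y$, both $\delta_Y$ and $\delta_Z$ lie between $d$ and $M(d+\rho)$. Both scale factors satisfy $\nu\log2n\le M\rho$. Any two points of $Y$ are joined in $Y$ by fewer than $n$ steps of $d$-length at most $\rho$. By Lemma 2.1(a), the $\delta_Z$-geodesic between them stays within $2M\rho$ of $Y$.

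Let $o=o_Y$ minimize $\beta_Z$ on $Y$. For $x\in Y$, put $p=(o_Z|x)_o$, computed in $\delta_Z$. By Lemma 2.1(b), the $\delta_Z$-geodesic $[o,x]$ has a point where $\beta_Z\le\beta_Z(o)-p+3\nu_Z$. That point is within $2M\rho$ of $Y$, so the minimality of $o$ gives $p\le5M\rho$. Thus
$$\beta_Z(x)=\beta_Z(o)+\delta_Z(o,x)+O(M\rho)\qquad(x\in Y).\tag{11}$$

**Comparing the two embeddings.** From now on, Gromov products refer to $\delta_Y$. Fix $x,y\in Y$. Let $m$ be the point of the $\delta_Y$-geodesic $[o,x]$ at distance $(o|y)_x$ from $x$. By Lemma 2.1(b), $\delta_Y(m,y)\le(o|x)_y+3\nu_Y$.

Follow the $\delta_Z$-geodesic $[o,x]$ by a sequence of distinct points of $Y$ that stays within $2M\rho$ of it and has $\delta_Z$-steps $O(M\rho)$. The $\delta_Y$-steps of this sequence are $O(M^2\rho)$. By Lemma 2.1(a), one of its points $u$ has $\delta_Y(u,m)\lesssim M^2\rho$.

Since $u$ is near the $\delta_Z$-geodesic, (11) gives $\beta_Z(x)-\beta_Z(u)=\delta_Z(u,x)+O(M\rho)$. Therefore
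$$\begin{aligned}\beta_Z(y)-\beta_Z(x)&\le\delta_Z(u,y)-\delta_Z(u,x)+O(M\rho)\\&\le M\delta_Y(u,y)-\delta_Y(u,x)/M+O(M\rho)\\&\le M(o|x)_y-(o|y)_x/M+O(M^3\rho).\end{aligned}\tag{12}$$

**Splicing.** On the ambient space of $Y$, define
$$G(z)=\max_{y\in Y}\big[\beta_Z(y)-\beta_Y(y)/M-M(o|z)_y\big].$$
The function $z\mapsto(o|z)_y$ is $1$-Lipschitz and nonincreasing along geodesics from $o$. So $G$ is $M$-Lipschitz and nondecreasing along them. For $x\in Y$ we have
$$\beta_Z(x)\le G(x)+\beta_Y(x)/M\le\beta_Z(x)+O(M^3\rho).\tag{13}$$
The first inequality comes from taking $y=x$. The second follows from (12) and the identity $\beta_Y(y)-\beta_Y(x)=(o|x)_y-(o|y)_x$.

For each $(j-1)$-cluster in $Y$, take the smallest interval containing its values under $G$. Let $I_1$ be the union of these intervals. Define $I_2$ in the same way from $\beta_Y$. If $j=1$, let both sets be empty. Each set has measure at most $2M^2n^2\rho_{j-1}=\rho$.

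Let $\theta_1$ have slope $0$ on $I_1$ and slope $1$ elsewhere. Let $\theta_2$ have slope $1$ on $I_2$ and slope $1/M$ elsewhere. Take both to be continuous and to vanish at $0$. By property 3 at level $j+1$, the difference $b_{j+1}-\beta_Z$ equals a constant $\gamma$ on $Y$. Define
$$b_j=\theta_1(G)+\theta_2(\beta_Y)+\gamma.$$
Property 1 follows from (13), because $|\theta_1(s)-s|\le\rho$ and $|\theta_2(s)-s/M|\le\rho$. Properties 2 and 3 follow from the choice of slopes. Property 3 is what stops the losses from compounding: the next splice again starts from an exact distance function.

**Steepness.** Put $b=b_1$. By property 1, $|b-b_j|\lesssim M^3\rho_{j-1}$ for $j\ge2$.

For $x\ne y$, take the least $j$ such that both points lie in one $j$-cluster. If $j\ge2$, then $d(x,y)>\rho_{j-1}$. Whether $j=1$ or $j\ge2$, property 2 gives $|b(x)-b(y)|\le CM^3d(x,y)$.

Next consider an $r$-chain from $x$ to $y$. Erase its loops, so that it has $k\le\min\{r,n\}$ steps. Take the least $j$ such that the chain lies in one $j$-cluster $Y$. If $j\ge2$, then $r>\rho_{j-1}$. In either case the chain has $\delta_Y$-steps at most $2Mr$, and
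$$\nu_Y\le Mr,\qquad\nu_Y\log2k\le Mr,\qquad|b-b_j|\lesssim M^3r.$$
By Lemma 2.1(a), some point $u$ of the chain is within $2Mr$ of the midpoint of the $\delta_Y$-geodesic $[x,y]$. By Lemma 2.1(c), that midpoint is within $5\nu_Y$ of $[o_Y,x]$ or of $[o_Y,y]$. Property 2 now yields
$$b(u)\le\max\{b(x),b(y)\}-\frac{d(x,y)}{2M}+O(M^3r).$$
Hence $b/(CM^3)$ is $K$-steep for some $K\asymp M^4\asymp D^{36}$.

**Running time.** We evaluate these functions only on $X$, and it is enough for each root to minimize $\beta_Z$ to within $\rho$. Once the roots are fixed, each formula is Lipschitz in the computed distances, with a polynomial constant. Errors pass between levels only through the additive constants $\gamma$. Polynomially many bits therefore determine $b$ to within $\min\{1,d_{\min}\}$, and the constants above absorb this error. ∎
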